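\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ep}{e^{\perp}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{The Exact Trade-off between Tube Radius and Heading Range\\ for Disturbed Differential-Drive Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circular spatiotemporal tube confines the position of a differential-drive robot, but not the angle through which it turns. This paper determines how tightly both can be confined when inputs and disturbances are bounded. We consider a stationary tube of radius $r$, under a compatibility assumption on the bounds. The assumption covers weighted Euclidean bounds, componentwise bounds in the body frame, and wheel-speed limits with proportional slip. We find an explicit critical radius $r_c$. For $r<r_c$, one disturbance law, which depends only on the current input, makes the heading grow linearly along every trajectory that stays in the tube. The rate does not vanish as $r\uparrow r_c$. For $r>r_c$, we give an explicit formula for the infimum $\Theta^*(r)$ of the heading tolerances that can be guaranteed. A closed-form controller, started near an optimal figure-eight, achieves every larger tolerance. Every controller violates every smaller tolerance in bounded time, even if the disc is replaced by another set of the same diameter.
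\end{abstract}

\section{Introduction}

Differential-drive robots often have to stay in a small region while a slope, a wind or a contact force pushes them sideways. They cannot drive sideways, so they must turn to resist. Turning is itself restricted when the robot carries a directional sensor or a cable \cite{tether}. Such a task has two tolerances: a radius for the position, and a range for the heading, with full turns counted.

Das, Basu, Verginis and Jagtap \cite{das} address reach-avoid-stay tasks for these robots with circular spatiotemporal tubes (STTs) and a closed-form funnel controller. They leave input constraints for future work. Their orientation funnel constrains the heading only relative to the bearing of the tube centre. The robot can therefore satisfy both funnels while revolving forever (see Section~\ref{sec:cases}). This raises the question of how far their guarantee can be strengthened, by any controller, to a bound on the whole state.

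Several approaches bound the position alone. These include Hamilton--Jacobi tracking bounds \cite{fastrack}, tracking games \cite{murrieta,bohn}, and learning with STT rewards under input limits \cite{rl}. Xue and Yong \cite{xue} bound both lateral and heading errors, but their disturbances act only on the input channels and produce no sideways skid. Topological results \cite{kvalheim,desa} exclude continuous strictly safe feedback on compact sets with nonzero Euler characteristic. They place no lower bound on the size of a safe set.

The closest earlier work is the transverse function approach of Morin and Samson \cite{ms03,ms09}; see also \cite{pazderski}. It keeps the pose near a small closed curve that is everywhere transverse to the admissible directions of motion. Any tolerances can be met in this way if the inputs may be large enough. We know of no result that identifies the tolerances achievable with \emph{given} input bounds, or that proves a transverse curve optimal against all controllers.

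This paper does both for a stationary tube, which models the stay phase of a task, under Assumption~\ref{ass} below. There are two contributions. First, Theorem~\ref{thm:lower} gives a lower bound for all input signals. No heading tolerance can be guaranteed below a critical radius $r_c$, and no tolerance smaller than $\Theta^*(r)$ can be guaranteed above it. The main difficulty is that the heading may oscillate in an arbitrary way. We handle this with a dual estimate and an induction over nested excursions of the heading. Second, Theorem~\ref{thm:upper} meets every tolerance above $\Theta^*(r)$, from suitable initial states. Its feedback structure is that of Morin and Samson; the new ingredient is the optimal curve.

For example, suppose that $v^2/V^2+\omega^2/\Omega^2\le1$ and that the only disturbance is a planar drift of speed at most $D<V$. Then every achievable pair with $r>r_c$ satisfies
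\begin{equation}\label{eq:intro}
\Big(r-\frac D\Omega\Big)\Big(\Theta-\arcsin\frac DV\Big)\ \ge\ \frac\pi4\,\frac{D^2}{V\Omega},
\end{equation}
and the constant $\pi/4$ is best possible.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
We write $e(\theta)=(\cos\theta,\sin\theta)$, $\ep(\theta)=(-\sin\theta,\cos\theta)$ and $n(\delta)=(\sin\delta,\cos\delta)$. Rotation by $\theta$ is denoted by $R_\theta$, so that $R_\theta n(\delta)=\ep(\theta-\delta)$. The oscillation of a real function is its supremum minus its infimum. Differential relations hold almost everywhere.

\subsection{System Definition}
We use the kinematic model of \cite{das}, with the disturbance written in the body frame:
\begin{equation}\label{eq:sys}
\dot x=(v+w_1)\,e(\theta)+w_2\,\ep(\theta),\qquad \dot\theta=\omega+w_3 .
\end{equation}
Here $x\in\R^2$, and $\theta\in\R$ is not reduced modulo $2\pi$. The input is $u=(v,\omega)\in\U$ and the disturbance is $w\in\D$. Both sets are compact and convex, and $0\in\D$. We call $w_2$ the \emph{skid}.

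The following assumption says that a single set $\A$ describes the motion available to the robot per unit of skid.

\begin{assumption}\label{ass}
There is a compact convex set $\A\subset\R^2$, with nonempty interior and symmetric about both axes, such that:
\begin{itemize}
\item[(a)] $w_2(\nu,\kappa)-(w_1,w_3)\in\inte\U$ for all $w\in\D$ and $(\nu,\kappa)\in\inte\A$;
\item[(b)] there are $\beta>0$ and a Lipschitz map $w^\circ:\U\to\D$ such that $w_2^\circ(u)\ge\beta$ and $u+(w_1^\circ(u),w_3^\circ(u))\in w_2^\circ(u)\A$ for all $u\in\U$.
\end{itemize}
\end{assumption}

It holds in the following three models.

\smallskip\noindent\textbf{(E) Euclidean bounds.} Let $0<D<V$, $0\le D_\theta<\Omega$, and
\[
\U=\{(Vu_1,\Omega u_2):u_1^2+u_2^2\le1\},\qquad \D=\{(Dp_1,Dp_2,D_\theta p_3):\|p\|\le1\}.
\]
This disturbance bound reads the same in the world frame. Take for $\A$ the filled ellipse with semi-axes $\sqrt{V^2-D^2}/D$ and $\sqrt{\Omega^2-D_\theta^2}/D$. Put $\sigma_1=D/V$ and $\sigma_2=D_\theta/\Omega$.

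In (a), a point of $\A$ with normalized coordinates $c$, $\|c\|<1$, requires
\[
u_1=\sqrt{1-\sigma_1^2}\,c_1p_2-\sigma_1p_1,\qquad u_2=\sqrt{1-\sigma_2^2}\,c_2p_2-\sigma_2p_3 .
\]
If $p_2\ne0$, Cauchy--Schwarz gives $u_1^2+u_2^2\le p_1^2+\|c\|^2p_2^2+p_3^2<1$. If $p_2=0$, the sum is at most $\max\sigma_i^2<1$.

For (b), take $p_1=-\sigma_1u_1$, $p_3=-\sigma_2u_2$ and $p_2=(1-p_1^2-p_3^2)^{1/2}$. The required inclusion reads $\sum_i(1-\sigma_i^2)u_i^2\le p_2^2$, which is $u_1^2+u_2^2\le1$.

\smallskip\noindent\textbf{(C) Componentwise bounds.} Let $|v|\le V$, $|\omega|\le\Omega$ and $|w_i|\le D_i$, with $D_1<V$, $D_2>0$ and $D_3<\Omega$. Take for $\A$ the rectangle with half-sides $(V-D_1)/D_2$ and $(\Omega-D_3)/D_2$. Take $w^\circ=(-D_1v/V,\,D_2,\,-D_3\omega/\Omega)$.

\smallskip\noindent\textbf{(W) Wheel-speed limits with proportional slip.} Let $\U=\{|v|/V+|\omega|/\Omega\le1\}$, $|w_2|\le D$ and $(w_1,w_3)\in\sigma\U$, with $D>0$ and $0\le\sigma<1$. Take $\A=(1-\sigma)\U/D$ and $w^\circ=(-\sigma v,\,D,\,-\sigma\omega)$.

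\subsection{System Specification}

\begin{definition}[Holdable pair]
A pair $(r,\Theta)$ of positive numbers is \emph{holdable} if some locally Lipschitz, possibly dynamic, state feedback with values in $\U$ ensures
\[
\|x(t)\|\le r,\qquad|\theta(t)|\le\Theta\qquad\text{for all }t\ge0
\]
from some initial state, for every measurable disturbance with values in $\D$.
\end{definition}

The regularity of the feedback serves only to make the closed loop well defined. Our lower bounds hold for all measurable inputs.

\begin{problem}
Under Assumption~\ref{ass}, find the boundary of the set of holdable pairs, and design a closed-form controller for the pairs in its interior.
\end{problem}

\section{Limits of Spatiotemporal Tubes}\label{sec:lower}

We first define the boundary. Let
\[
r_0=1\big/\max_{(\nu,\kappa)\in\A}\kappa,\qquad \cot\gamma=\max_{(\nu,\kappa)\in\A}\nu,\quad 0<\gamma<\pi/2 .
\]
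For $|\delta|\le\gamma$, put
\[
P(\delta)=\max\{p\ge0:\ \nu\sin\delta+\kappa p\le\cos\delta\ \text{ for all }(\nu,\kappa)\in\A\},\qquad h(\delta)=\int_{-\gamma}^{\delta}P .
\]
The \emph{critical radius} is
\begin{equation}\label{eq:rc}
r_c=\max_{0\le\delta\le\gamma}\sqrt{h(\delta)^2+P(\delta)^2}.
\end{equation}
For $r>r_c$, let $\delta_*$ attain the minimum
\[
m=\min_{0\le\delta\le\gamma}\big(\sqrt{r^2-h(\delta)^2}-P(\delta)\big)>0,
\]
and set
\begin{equation}\label{eq:ell}
\alpha_*=\arcsin\frac{h(\delta_*)}r-\delta_*,\qquad
\ell(\alpha)=\max_{0\le\delta\le\delta_*}\frac{P(\delta)}{\cos(\alpha+\delta)}\quad(0\le\alpha\le\alpha_*).
\end{equation}
The \emph{critical heading tolerance} is
\begin{equation}\label{eq:Theta}
\boxed{\ \Theta^*(r)=\gamma+\delta_*+\int_0^{\alpha_*}\frac{r\,d\alpha}{r-\ell(\alpha)}\ }
\end{equation}

We have $P(\delta)=\cos\delta\;Q(\tan\delta)$, where the graph of $Q$ is the upper boundary of the polar body of $\A$. The function $Q$ is even, concave and continuous, and $Q(0)=r_0$. Hence $P$ is even, absolutely continuous, and positive on $(-\gamma,\gamma)$. Also $P(\delta)\le r_0\cos\delta$, so $h(\delta)\le r_0(\sin\delta+\sin\gamma)$ and
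\begin{equation}\label{eq:rcbound}
r_0<r_c\le r_0\sqrt{1+3\sin^2\gamma}<2r_0 .
\end{equation}

A \emph{sinusoid} is a function $S(\delta)=A\cos\delta+B\sin\delta$. The quotient $(S-P)/\cos\delta$ is a convex function of $\tan\delta$. This gives the following tangency principle.
\begin{itemize}
\item[(T)] If $P(\delta_0)=S(\delta_0)$ and $P\le S+o(|\delta-\delta_0|)$ on one side of $\delta_0$, then $P\le S$ on the whole of that side.
\end{itemize}

\begin{lemma}\label{lem:const}
Let $r>r_c$. Then $\delta_*$ is unique and $\alpha_*\ge0$. For $0\le\alpha\le\alpha_*$,
\begin{equation}\label{eq:major}
\ell(\alpha)\le\ell(\alpha_*)=\frac{P(\delta_*)}{\cos(\alpha_*+\delta_*)}<r,\qquad
P(\delta)\le\ell(\alpha)\cos(\alpha+\delta)\quad(|\delta|\le\gamma).
\end{equation}
Every selection of maximizers in \eqref{eq:ell} is nondecreasing in $\alpha$. The function $\Theta^*$ is finite, continuous and larger than $\gamma$.
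\end{lemma}

\begin{proof}
Fix any minimizer $\delta_*$. Since $r\cos(\alpha_*+\delta_*)=P(\delta_*)+m$, the number $\ell_*=P(\delta_*)/\cos(\alpha_*+\delta_*)$ is less than $r$.

The $C^1$ function $\sqrt{r^2-h^2}-m$ majorizes $P$ on all of $[-\gamma,\gamma]$, because $P$ is even and $h$ increases. At $\delta_*$ it has the same value and derivative as $\ell_*\cos(\alpha_*+\cdot)$. By (T),
\begin{equation}\label{eq:star}
P(\delta)\le\ell_*\cos(\alpha_*+\delta)\qquad(|\delta|\le\gamma).
\end{equation}
In particular $\ell_*>0$. If $\delta_*>0$, evaluating \eqref{eq:star} at $-\delta_*$ gives $\alpha_*\ge0$. If $\delta_*=0$, this is clear from \eqref{eq:ell}. It also follows that $\ell(\alpha)\le\ell(\alpha_*)=\ell_*$.

We now use the identity
\begin{equation}\label{eq:trig}
\cos(\alpha+\delta')\cos(\alpha'+\delta)-\cos(\alpha+\delta)\cos(\alpha'+\delta')=\sin(\alpha'-\alpha)\sin(\delta'-\delta).
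\end{equation}
For $\delta\ge\delta_*$, it turns \eqref{eq:star} into
\[
P(\delta)\le \frac{P(\delta_*)}{\cos(\alpha+\delta_*)}\cos(\alpha+\delta)\le\ell(\alpha)\cos(\alpha+\delta).
\]
For $0\le\delta\le\delta_*$ the same bound holds by definition, and for $\delta<0$ it follows by evenness. This proves \eqref{eq:major}.

Call $(\alpha,\delta)$ a \emph{contact pair} if a positive multiple of $\cos(\alpha+\cdot)$ majorizes $P$ and equals it at $\delta$. There are no contact pairs $(\alpha,\delta')$ and $(\alpha',\delta)$ with $0\le\alpha<\alpha'<\pi/2$ and $\delta<\delta'$. Indeed, comparing the two resulting expressions for $P(\delta)P(\delta')$ would make the left side of \eqref{eq:trig} nonpositive. This proves that the maximizers are monotone.

It also proves uniqueness of $\delta_*$. Each minimizer gives a contact pair $(\alpha_*,\delta_*)$, and $\arcsin(h(\delta)/r)-\delta$ has derivative $P/\sqrt{r^2-h^2}-1<0$. By uniqueness, $\delta_*$ is continuous in $r$, and hence so is \eqref{eq:Theta}. Finally, $\Theta^*\ge\gamma+\delta_*+\alpha_*>\gamma$.
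\end{proof}

We next describe the motions that the disturbance $w^\circ$ imposes.

\begin{definition}[Skid curve]
A \emph{skid curve} is a Lipschitz curve $(x(s),\theta(s))$ with
\[
x'=\nu\,e(\theta)+\ep(\theta),\qquad\theta'=\kappa,\qquad(\nu(s),\kappa(s))\in\A .
\]
Its \emph{length} is that of its parameter interval. Its \emph{diameter} is that of the image of $x$.
\end{definition}

By the definition of $P$ and the symmetry of $\A$, every skid curve satisfies
\begin{equation}\label{eq:cone}
\ep(\theta-\delta)\cdot x'\ \ge\ P(\delta)\,|\theta'|\qquad\text{for all }|\delta|\le\gamma .
\end{equation}
Conversely, by the bipolar theorem, an absolutely continuous curve satisfying \eqref{eq:cone} becomes a skid curve when parametrized by $\int\ep(\theta)\cdot dx$. Skid curves are preserved by rigid motions and by the two maps
\[
\text{reversal: }\big(-x(-s),\,\theta(-s)\big),\qquad\text{mirror: }\big(-x_1(s),\,x_2(s),\,-\theta(s)\big).
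\]

A \emph{dip} is a skid curve on $[s_0,s_1]$ with $\theta(s_0)=\theta(s_1)=\max\theta$. Its \emph{depth} is the oscillation of $\theta$. Its \emph{half-chord} is
\[
Y=\tfrac12R_{-\theta(s_1)}\big(x(s_1)-x(s_0)\big).
\]
Thus $2Y_2$ is the net sideways displacement over the dip. We shall show that it is positive unless the dip is wide enough and deep enough.

\begin{lemma}\label{lem:shallow}
\begin{itemize}
\item[(i)] If a dip has depth $\eta$ and $\eta-\gamma\le\delta\le\gamma$, then $n(\delta)\cdot Y\ge\int_{\delta-\eta}^{\delta}P$.
\item[(ii)] Let $\|Y\|\le\bar r$, $\alpha,\delta\ge0$ and $\alpha+\delta\le\pi/2$. If $n(\delta)\cdot Y\ge\bar r\sin(\alpha+\delta)$, then $n(\delta')\cdot Y\ge\bar r\sin(\alpha+\delta')$ for all $0\le\delta'\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Rotate so that $\max\theta=0$. Applying \eqref{eq:cone} with the angle $\delta+\theta\in[-\gamma,\gamma]$ gives $n(\delta)\cdot x'\ge P(\delta+\theta)|\theta'|$. Now integrate, noting that $\theta$ traverses $[-\eta,0]$ at least twice.

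(ii) The vector $Y$ lies in the convex hull of the arc $\bar r e(\phi)$, $\alpha\le\phi\le\pi-\alpha-2\delta$. On this arc, $n(\delta')\cdot e(\phi)=\sin(\phi+\delta')\ge\sin(\alpha+\delta')$.
\end{proof}

For deeper dips, the test direction has to change with the heading. The next definition prescribes how.

\begin{definition}[Schedule]
A \emph{schedule} of radius $\bar r$ consists of numbers $\eta_*\in[\gamma,2\gamma]$ and $\bar\eta\in[\eta_*,\infty]$, a function $\delta$ on $[0,\bar\eta]$, and a function $\alpha\ge0$ on $[\gamma,\bar\eta]$. We require $\alpha+\delta<\pi/2$ and the following.
\begin{itemize}
\item[(i)] On $[0,\eta_*]$ we have $\delta(\eta)=\eta-\gamma$. On $[\gamma,\eta_*]$ we have $\bar r\sin(\alpha+\delta)=h(\delta)$.
\item[(ii)] On $[\eta_*,\bar\eta]$, both functions are nonnegative and nonincreasing, $\alpha$ is Lipschitz, and
\[
1+\alpha'=\frac{P(\delta)}{\bar r\cos(\alpha+\delta)} .
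\]
\end{itemize}
\end{definition}

To a schedule we attach a vector $N(\eta)$. On $[0,\eta_*]$ put $N=\ep(\gamma)$. For $\eta\ge\eta_*$ put $\varphi=\eta+\alpha$, $\tau=\tan(\alpha+\delta)$, and
\[
q(\eta)=\cos\big(\alpha(\eta_*)+\delta(\eta_*)\big)\exp\Big(-\int_{\eta_*}^\eta\tau\varphi'\Big),\qquad
N=q\,\big(\ep(\varphi)+\tau\,e(\varphi)\big).
\]
The two definitions agree at $\eta_*$. In both ranges,
\begin{equation}\label{eq:Ndir}
N(\eta)=\|N(\eta)\|\,\ep\big(\eta-\delta(\eta)\big).
\end{equation}
Since $\varphi'\ge0$, both $q$ and $\tau$ are nonnegative and nonincreasing. Hence $0<\|N\|\le1$.

The following lemma is the main estimate.

\begin{lemma}\label{lem:dip}
Fix a schedule of radius $\bar r\ge r$. Every dip of diameter at most $2r$ and depth $\eta\in[\gamma,\bar\eta]$ satisfies
\begin{equation}\label{eq:dip}
n(\delta(\eta))\cdot Y\ \ge\ \bar r\sin\big(\alpha(\eta)+\delta(\eta)\big)+(\bar r-r)\Big(\frac1{\|N(\eta)\|}-1\Big).
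\end{equation}
\end{lemma}

\begin{proof}
For $\eta\le\eta_*$ this is Lemma~\ref{lem:shallow}(i). In general, we use induction on an integer $j$ such that the length of the dip is at most $jr_0\gamma$. The case $j=0$ is vacuous. For the inductive step, let $\eta>\eta_*$.

\smallskip\noindent\textbf{Step 1: Variation of $N$.}
On $[\eta_*,\eta]$ define the nondecreasing function
\[
\lambda(\zeta)=\int_{\eta_*}^{\zeta}q\varphi'+(q\tau)(\eta_*)-(q\tau)(\zeta).
\]
Since $q'=-q\tau\varphi'$, the product rule gives $dN=-e(\varphi)\,d\lambda$ in the Stieltjes sense. So the total variation of $N$ on $[0,\eta]$ is at most $\lambda(\eta)$. In particular, $\lambda(\eta)\ge1-\|N(\eta)\|$.

On $[\eta_*,\eta]$ we have $\|N\|P(\delta)=\bar rq\varphi'$. Moreover, $\int_0^{\eta_*}\|N\|P(\delta)=h(\delta(\eta_*))=\bar r\,(q\tau)(\eta_*)$. Therefore
\begin{equation}\label{eq:identity}
\int_0^\eta\|N\|P(\delta)=\bar r\lambda(\eta)+\bar r\,\|N(\eta)\|\sin\big(\alpha(\eta)+\delta(\eta)\big).
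\end{equation}

\smallskip\noindent\textbf{Step 2: Use of the diameter.}
Rotate so that $\min\theta=0$, and let the minimum be attained at $s^*$. Let $\hat\theta(s)$ be the maximum of $\theta$ between $s^*$ and $s$. This Lipschitz function goes monotonically from $\eta$ to $0$, and then monotonically back to $\eta$. We claim that
\begin{equation}\label{eq:abel}
N(\eta)\cdot\big(x(s_1)-x(s_0)\big)\ \ge\ \int_{s_0}^{s_1}N(\hat\theta)\cdot x'\,ds-2r\lambda(\eta).
\end{equation}
Suppose first that $N$ is a step function. Then $N=N(\eta)+\sum_iJ_i\mathbf 1_{I_i}$, where the $I_i$ are initial subintervals of $[0,\eta]$ and $\sum_i\|J_i\|$ is the variation of $N$. Each set $\{s:\hat\theta(s)\in I_i\}$ is an interval. The integral of $x'$ over it is a chord, and so has norm at most $2r$. This gives the claim for step functions. In general, $N$ is a uniform limit of step functions with no larger variation, and \eqref{eq:abel} follows.

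\smallskip\noindent\textbf{Step 3: Nested dips.}
We claim that
\begin{equation}\label{eq:gain}
\int_{s_0}^{s_1}N(\hat\theta)\cdot x'\,ds\ \ge\ \int_{s_0}^{s_1}\|N(\hat\theta)\|\,P(\delta(\hat\theta))\,|\hat\theta'|\,ds=2\int_0^\eta\|N\|P(\delta).
\end{equation}
On the set $\{\theta=\hat\theta\}$ we have $\theta'=\hat\theta'$ almost everywhere. There the inequality between the integrands follows from \eqref{eq:cone} and \eqref{eq:Ndir}.

On each component of the open set $\{\theta<\hat\theta\}$, the function $\hat\theta$ equals a constant $\zeta$. The curve on the closure of this component is a dip, of depth $\zeta'\le\zeta$ and with some half-chord $Y'$. It contributes $0$ to the middle integral in \eqref{eq:gain}, and $2\|N(\zeta)\|\,n(\delta(\zeta))\cdot Y'$ to the left one. It suffices to show that $n(\delta(\zeta))\cdot Y'\ge0$.

If $\delta(\zeta)\ge\zeta'-\gamma$, this follows from Lemma~\ref{lem:shallow}(i). Otherwise $\zeta>\eta_*$, so $\delta(\zeta)\ge0$ and $\zeta'>\gamma$. We then have $\delta(\zeta)\le\delta(\zeta')$. Indeed, either $\zeta'\le\eta_*$ and $\delta(\zeta')=\zeta'-\gamma$, or $\delta$ is nonincreasing on $[\zeta',\zeta]$.

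The component lies on one side of $s^*$. The other side has length at least $r_0\eta\ge r_0\gamma$, because $|\theta'|\le1/r_0$. So the induction hypothesis applies to this shorter dip. Together with Lemma~\ref{lem:shallow}(ii), it gives $n(\delta(\zeta))\cdot Y'\ge0$. This proves \eqref{eq:gain}.

\smallskip
The left side of \eqref{eq:abel} equals $2\|N(\eta)\|\,n(\delta(\eta))\cdot Y$. Combining \eqref{eq:identity}--\eqref{eq:gain} with $\lambda(\eta)\ge1-\|N(\eta)\|$ gives \eqref{eq:dip}.
\end{proof}

\begin{lemma}\label{lem:length}
Let $c_0>0$. Suppose that every dip of diameter at most $2r$ and depth in $[\gamma/2,\Theta]$ has $Y_2\ge c_0$. Then the skid curves of diameter at most $2r$ and heading oscillation at most $2\Theta$ have uniformly bounded length.
\end{lemma}

\begin{proof}
For $\vartheta\le\Theta$, let $L(\vartheta)$ be the supremum of the lengths of skid curves with diameter at most $2r$ and heading oscillation at most $2\vartheta$. Take such a curve on a compact interval, and rotate it so that $|\theta|\le\vartheta$. Wherever $|\theta|\le\gamma/2$,
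\[
x_2'\ge\cos(\gamma/2)-\cot\gamma\,\sin(\gamma/2)\ge\tfrac12 .
\]
Thus $L(\vartheta)\le4r$ for $\vartheta\le\gamma/2$.

In general, a piece on which $\theta$ does not change sign has length at most $L(\vartheta/2)$. Consider the part between the first and last zeros of $\theta$. Each excursion from zero that reaches $|\theta|\ge\gamma/2$ is a dip or the mirror image of one, so it raises $x_2$ by at least $2c_0$. On the rest of this part, $x_2'\ge1/2$. The total rise is at most $2r$. Hence
\[
L(\vartheta)\le4r+(2+r/c_0)\,L(\vartheta/2).
\]
Finitely many iterations give $L(\Theta)<\infty$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass}(b) hold. Consider \eqref{eq:sys} with $w=w^\circ(u)$, with any initial state and any measurable input with values in $\U$.
\begin{itemize}
\item[(i)] Suppose that $r>r_c$ and $\Theta<\Theta^*(r)$, or that $r<r_c$ and $\Theta<\infty$. Then there is a time $T$, independent of the input and the initial state, such that no trajectory on $[0,T]$ has both diameter at most $2r$ and heading oscillation at most $2\Theta$. In particular, $(r,\Theta)$ is not holdable.
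\item[(ii)] If $r<r_c$, there is a constant $C$ such that every trajectory with $\|x\|\le r$ on $[0,t]$ satisfies
\[
|\theta(t)-\theta(0)|\ \ge\ \beta\Big(\frac2r-\frac1{r_0}\Big)t-C .
\]
The coefficient of $t$ exceeds $\beta(2/r_c-1/r_0)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Assumption~\ref{ass}(b), a trajectory on $[0,t]$, parametrized by $s=\int w_2\,dt$, is a skid curve of length at least $\beta t$. For (i), it therefore suffices to verify the hypothesis of Lemma~\ref{lem:length}. For depths in $[\gamma/2,\gamma]$, Lemma~\ref{lem:shallow}(i) gives $Y_2\ge\int_0^{\gamma/2}P>0$. For larger depths there are two cases.

\smallskip\noindent\textbf{Case 1: $r>r_c$.}
Take $\bar r=r$, $\eta_*=\gamma+\delta_*$ and $\bar\eta=\Theta^*(r)$. Beyond $\eta_*$, let $\alpha'=\ell(\alpha)/r-1$ with $\alpha(\eta_*)=\alpha_*$. Let $\delta(\eta)$ be a maximizer in \eqref{eq:ell}, with $\delta(\eta_*)=\delta_*$. By Lemma~\ref{lem:const} and its proof, this is a schedule and $\alpha$ is strictly decreasing. By \eqref{eq:Theta}, $\alpha(\Theta^*(r))=0$. For depths in $[\gamma,\Theta]$, Lemmas~\ref{lem:dip} and~\ref{lem:shallow}(ii) give
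\[
Y_2\ge r\sin\alpha(\Theta)>0 .
\]

\noindent\textbf{Case 2: $r<r_c$.}
Write $\rho=\sqrt{h^2+P^2}$ and choose $r_1\in(r,r_c)$. Let $\delta_1$ be the least $\delta\ge0$ with $\rho(\delta)\ge r_1$. Put $\bar r=\rho(\delta_1)>r$ and $\eta_*=\gamma+\delta_1$. Then $\delta_1<\gamma$, so $P(\delta_1)>0$. Also $\rho\le\bar r$ on $[-\delta_1,\delta_1]$. Hence $\arcsin(h(\delta)/\bar r)-\delta$ is nonincreasing on $[0,\delta_1]$.

Its final value $\alpha_1$ is nonnegative. This is clear if $\delta_1=0$. Otherwise, the sinusoid $\bar r\cos(\alpha_1+\cdot)$ is tangent to $\sqrt{\bar r^2-h^2}$ at $\delta_1$. By (T) it majorizes $P$ to the left of $\delta_1$, and evaluating at $-\delta_1$ gives $\alpha_1\ge0$.

Since $P(\delta_1)=\bar r\cos(\alpha_1+\delta_1)$, we obtain a schedule by keeping $(\alpha,\delta)=(\alpha_1,\delta_1)$ for all $\eta\ge\eta_*$. Along this schedule, $\bar r\sin\delta\le\bar r\sin(\alpha+\delta)=h(\delta)$. So \eqref{eq:dip} gives, for every depth at least $\gamma$,
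\[
Y_2\cos\delta\ \ge\ h(\delta)-r\sin\delta\ \ge\ h(0)\,(1-r/\bar r)>0 .
\]
This proves the bound on $T$. Any feedback, run in closed loop with $w^\circ$, generates a measurable disturbance that defeats it. This completes (i).

\smallskip\noindent\textbf{Winding rate.}
In Case 2, $\|N(\eta)\|$ decays exponentially. The left side of \eqref{eq:dip} is at most $r$, so dips of diameter at most $2r$ have depth at most some $\eta_0$. The same holds for their mirror images. Now consider a skid curve of diameter at most $2r$ whose end headings are equal. Its heading stays within $\eta_0$ of that value. By Lemma~\ref{lem:length}, its length is at most a constant $L_0$.

Take a skid curve on $[0,S]$ with $\|x\|\le r$ and $S>L_0$. Put $a=x\cdot e(\theta)$ and $b=x\cdot\ep(\theta)$. Suppose that $a(s)=0$ and $b(s)\ge0$. Then the choice $\nu=\kappa=0$ leads straight from the origin to $x(s)$, with heading $\theta(s)$. Follow this segment by the piece $[s,S]$, and precede the result by its own reversal. We obtain a skid curve in the disc with equal end headings, so $S-s\le L_0/2$. By reversal, $a(s)=0$ and $b(s)\le0$ imply $s\le L_0/2$.

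Thus $a$ has one sign on $(L_0/2,\,S-L_0/2)$. After a mirror map, we may assume $0<a\le r$ there. Since $|\kappa|\le1/r_0$,
\[
b'=1-\kappa a\ \ge\ 1-\frac r2\Big(\kappa+\frac1{r_0}\Big).
\]
Integrate and use $|b|\le r$. The two end pieces together change $\theta$ by at most $L_0/r_0$. We obtain
\[
|\theta(S)-\theta(0)|\ge\Big(\frac2r-\frac1{r_0}\Big)S-4-\frac{2L_0}r .
\]
This bound is trivial for $S\le L_0$. Part (ii) now follows from $S\ge\beta t$ and \eqref{eq:rcbound}.
\end{proof}

\begin{remark}
Part (i) involves only the diameter. Replacing the circular cross-section by any other set of the same diameter, convex or not, cannot lower the tolerance below $\Theta^*(r)$.
\end{remark}

\section{Controller Synthesis}

This section shows that the bound is sharp. We construct an optimal figure-eight, make it smooth, and then keep the robot near it.

\begin{lemma}\label{lem:eight}
For $r>r_c$ there is a periodic skid curve with $\|x\|\le r$ and with heading range exactly $[-\Theta^*(r),\Theta^*(r)]$.
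\end{lemma}

\begin{proof}
We join three arcs and check \eqref{eq:cone} on each.

\emph{Straight arc.} Keep $\theta=-\gamma$ and move from the origin to $(m+P(\gamma),0)$. Here $\ep(\theta-\delta)\cdot(1,0)=\sin(\gamma+\delta)\ge0$.

\emph{Free arc.} Let $x=(m+P(\theta),\,h(\theta))$ for $-\gamma\le\theta\le\delta_*$. By (T),
\[
\ep(\theta-\delta)\cdot\frac{dx}{d\theta}=P'(\theta)\sin(\delta-\theta)+P(\theta)\cos(\delta-\theta)\ge P(\delta).
\]
By the definition of $m$, these two arcs lie in the disc and end at $re(\delta_*+\alpha_*)$.

\emph{Wall arc.} Let $x=re(\theta+\alpha)$, with $d\alpha/d\theta=\ell(\alpha)/r-1$, until $\alpha$ has decreased from $\alpha_*$ to $0$. By \eqref{eq:major},
\[
\ep(\theta-\delta)\cdot\frac{dx}{d\theta}=\ell(\alpha)\cos(\alpha+\delta)\ge P(\delta).
\]

The heading has now increased by $\Theta^*(r)$, and $x=re(\theta)$. Rotate so that the final position is $(r,0)$ and the final heading is $0$. The composition of reversal and mirror continues the curve back to the origin, where the heading is $\Theta^*(r)$. The reversal of this whole lobe closes the curve.
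\end{proof}

\begin{lemma}\label{lem:smooth}
If $r>r_c$ and $\Theta>\Theta^*(r)$, there is a smooth periodic skid curve $(\bar x,\bar\theta)$ with $\|\bar x\|<r$, $|\bar\theta|<\Theta$ and $(\bar\nu,\bar\kappa)\in\inte\A$.
\end{lemma}

\begin{proof}
By continuity, choose $r'\in(r_c,r)$ with $\Theta^*(r')<\Theta$. Let $(x,\theta)$ be the curve of Lemma~\ref{lem:eight} for $r'$. Let $\K$ be the convex cone generated by the vectors $(\nu,1,\kappa)$ with $(\nu,\kappa)\in\A$. Let $\K_0=\{g\in\R^2:|g_1|<g_2\cot\gamma\}$, so that $\K_0\times\{0\}\subset\inte\K$.

Consider the integrals $\oint R_\theta\,g\,ds$ over one period, where $g$ is continuous and periodic with values in $\K_0$. They form an open convex cone. If this cone omitted $0$, some $\ep(\psi)$ would be nonnegative on it. Concentrating $g$ near one point would then give $\theta(s)-\psi\in[-\gamma,\gamma]+2\pi\mathbb Z$ for every $s$. This is impossible, because $\Theta^*(r')>\gamma$. Hence there is a periodic function $y$ with $y'=R_\theta g$ for one such $g$.

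For small $\epsilon>0$, the curve $(x+\epsilon y,\theta)$ satisfies both state bounds strictly. Its body-frame velocity $(\nu,1,\kappa)+\epsilon(g,0)$ lies in a compact convex subset of $\inte\K$. Now mollify this curve. Since $\theta$ is Lipschitz, the new body-frame velocity is an average of the old ones, up to an error that tends to zero uniformly. So it lies in $\inte\K$ for a narrow mollifier. Reparametrizing by $\int\ep(\theta)\cdot dx$ completes the proof.
\end{proof}

Following the transverse function approach \cite{ms03}, we treat the curve parameter $s$ as a state of the controller. With a gain $k>0$, define the scaled error
\[
z=k\Big(R_{-\bar\theta(s)}\big(x-\bar x(s)\big),\ \theta-\bar\theta(s)\Big)\in\R^3 .
\]

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass}(a) hold. Let $r>r_c$ and $\Theta>\Theta^*(r)$, and take the curve of Lemma~\ref{lem:smooth}. There is $\varrho>0$ such that, for all sufficiently large $k$, the closed-form law
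\begin{equation}\label{eq:law}
v=\bar\nu(s)z_2-z_1,\qquad\omega=\bar\kappa(s)z_2-z_3,\qquad\dot s=z_2
\end{equation}
has the following property. If $\dist(z(0),\D)<\varrho$, then for every measurable disturbance with values in $\D$,
\[
u(t)\in\U,\qquad\|x(t)\|<r,\qquad|\theta(t)|<\Theta\qquad\text{for all }t\ge0 .
\]
In particular, $(r,\Theta)$ is holdable.
\end{theorem}

\begin{proof}
\textbf{Step 1: Admissibility.}
Let $\D_\varrho$ be the closed $\varrho$-neighbourhood of $\D$. By Assumption~\ref{ass}(a) and compactness, there is $\varrho>0$, independent of $k$, such that \eqref{eq:law} gives $u\in\U$ whenever $z\in\D_\varrho$. Elsewhere we may project $u$ onto $\U$. This projection will never be active.

\smallskip\noindent\textbf{Step 2: Confinement of the error.}
Differentiation gives $\dot z=k(w-z+f)$, where $f_3=0$ and
\[
(f_1,f_2)=(R_{z_3/k}-I)(v+w_1,\,w_2)-\frac{\bar\kappa(s)z_2}{k}\,R_{\pi/2}(z_1,z_2).
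\]
For $z\in\D_\varrho$ we have $\|f\|\le C_1/k$, with $C_1$ independent of $k$. Since $\D$ is convex and $w\in\D$,
\[
\frac d{dt}\dist(z,\D)\le-k\dist(z,\D)+C_1\qquad\text{on }\D_\varrho\setminus\D .
\]
So for $k>C_1/\varrho$ the error never leaves $\D_\varrho$. All velocities are then bounded, and the solution exists for all time.

\smallskip\noindent\textbf{Step 3: State bounds.}
The pose stays within $\max_{\D_\varrho}\|z\|/k$ of the reference curve. That curve is periodic and satisfies both bounds strictly. For large $k$, so does the robot.
\end{proof}

\begin{remark}
The same proof applies to the circle $\bar\theta=s/r'$, $\bar x=r'e(\bar\theta)$, for any $r'>r_0$. This is the classical strategy of holding a point on the robot's axis fixed. It confines the position to any radius above $r_0$. For $r_0<r<r_c$, the robot can therefore stay in the tube, but no controller that does so can prevent unbounded winding.
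\end{remark}

The two theorems have a simple consequence in product form.

\begin{corollary}\label{cor:product}
For $r>r_c$,
\[
(r-r_0)\big(\Theta^*(r)-\gamma\big)\ge h(0).
\]
The ratio of the two sides tends to $1$ as $h(0)/r\to0$, provided $r_0/r$ stays bounded away from $1$.
\end{corollary}

\begin{proof}
Take the schedule with $\bar r=r$, $\eta_*=\gamma$ and $\delta=0$ beyond $\gamma$, continued until $\alpha=0$. Here $\alpha$ decreases, because $\sqrt{r^2-h(0)^2}>r_0$. The function $r\sin\alpha$ starts at $h(0)$ and has derivative $r_0-r\cos\alpha\ge r_0-r$. By Lemma~\ref{lem:dip}, dips of diameter at most $2r$ with depth in $[\gamma,\ \gamma+h(0)/(r-r_0))$ have $Y_2>0$. The curve of Lemma~\ref{lem:eight} contains a dip of depth $\Theta^*(r)$ with $Y=(r,0)$. This proves the inequality.

For the limit, put $\phi=\alpha_*+\delta_*$ and $\ell_*=\ell(\alpha_*)$. Then $r\sin\phi=h(\delta_*)\le2h(0)$, so $\phi=O(h(0)/r)$. Also $h(\delta_*)\le h(0)+r_0\delta_*$ and $r_0\le\ell_*\le r_0/\cos\phi$. For small $\phi$, \eqref{eq:Theta} gives
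\[
\Theta^*(r)-\gamma\le\frac{r\phi-\ell_*\delta_*}{r-\ell_*}\le\frac{h(0)+r(\phi-\sin\phi)}{r-r_0/\cos\phi}=(1+o(1))\frac{h(0)}{r-r_0}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:bracket}
Outside our exact setting, the theorems still give two-sided bounds.
\begin{itemize}
\item[(i)] In model (E) with $D_\theta=0$, let the tube centre move with speed at most $V_c$. Its velocity adds to the disturbance of the relative position. So Theorem~\ref{thm:upper} applies with $D+V_c$, if this is less than $V$. Theorem~\ref{thm:lower} applies with $D-V_c$, if this is positive.
\item[(ii)] Suppose that $|v|\le V$, $|\omega|\le\Omega$, and the disturbance is a planar drift of speed at most $D<V$. Assumption~\ref{ass}(a) holds for the rectangle with $r_0=D/\Omega$ and $\sin\gamma=D/V$. Assumption~\ref{ass}(b) holds, with $w^\circ=(0,D,0)$, for the rectangle with the same $r_0$ and $\tan\gamma=D/V$.
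\end{itemize}
\end{remark}

\section{Case Studies}\label{sec:cases}

We now evaluate the formulas for the three models.

\subsection{Componentwise Bounds}
In model (C), $r_0=D_2/(\Omega-D_3)$ and $\tan\gamma=D_2/(V-D_1)$. Measure lengths in units of $r_0$. For $0\le\delta\le\gamma$,
\[
P(\delta)=\frac{\sin(\gamma-\delta)}{\sin\gamma},\qquad h(\delta)=\frac{1-2\cos\gamma+\cos(\gamma-\delta)}{\sin\gamma}.
\]
Thus $h^2+P^2$ is affine in $\cos(\gamma-\delta)$, and it is largest at an endpoint. This gives
\[
r_c=\max\{\sec(\gamma/2),\ 2\tan(\gamma/2)\},
\]
with the change of regime at $\gamma=\pi/3$.

For $0\le\delta\le\gamma$, the arc $(m+P,h)$ is circular. It meets the wall either at $\delta=0$ or tangentially. Accordingly,
\[
(\delta_*,\alpha_*)=
\begin{cases}
\Big(0,\ \arcsin\dfrac{\tan(\gamma/2)}r\Big)&\text{if }r\cos\gamma\ge\tan(\gamma/2),\\[3mm]
\Big(\gamma-\arccos\dfrac{1-2\cos\gamma}{r\sin\gamma-1},\ \dfrac\pi2-\gamma\Big)&\text{otherwise.}
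\end{cases}
\]
In both cases $\ell(\alpha)=\sec\alpha$, and \eqref{eq:Theta} becomes
\[
\Theta^*(r)=\gamma+\delta_*+\alpha_*+\frac2{\sqrt{r^2-1}}\operatorname{artanh}\Big(\sqrt{\frac{r+1}{r-1}}\,\tan\frac{\alpha_*}2\Big).
\]
For $\gamma=\pi/4$ we have $r_c\approx1.082$, and the formula gives the following values.
\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
$r/r_0$&1.1&1.25&1.5&2&4\\\hline
$\Theta^*(r)$ (rad)&7.5&2.63&1.65&1.21&0.92\\\hline
\end{tabular}
\end{center}
At $r=1.1\,r_0$, the heading can be kept bounded, but the robot needs more than a full turn in each direction.

\subsection{Wheel-Speed Limits and Euclidean Bounds}
In model (W), $r_0=D/((1-\sigma)\Omega)$, $\tan\gamma=D/((1-\sigma)V)$ and $P(\delta)=r_0\cos\delta$. Hence $r_c=r_0\sqrt{1+3\sin^2\gamma}$, which attains the bound \eqref{eq:rcbound}.

In model (E), $r_0=D/\sqrt{\Omega^2-D_\theta^2}$, $\sin\gamma=D/V$ and $P(\delta)=r_0\sqrt{1-\sin^2\delta/\sin^2\gamma}$. The substitution $\sin\delta=t\sin\gamma$ gives
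\[
\frac\pi4\,r_0\sin\gamma\le h(0)\le\frac\pi4\,r_0\tan\gamma .
\]
For $D_\theta=0$, Theorem~\ref{thm:lower} and Corollary~\ref{cor:product} now yield \eqref{eq:intro}. Letting $D/V\to0$ with $r=2r_0$, and applying Theorem~\ref{thm:upper}, shows that $\pi/4$ cannot be increased.

\smallskip\noindent\textbf{Comparison:}
The proof of \cite[Theorem 4.1]{das} infers boundedness of the state from the two funnel constraints. If the bearing of the centre is followed continuously, as in that proof, the inference fails for the heading. To see this, take a stationary tube and constant funnels. Choose a state inside both funnels with nonzero orientation error, and let $(a,b)=R_{-\theta}x$. The law of \cite{das} is invariant under rotations about the centre, and it returns some $(v,\omega)$ with $\omega\ne0$. Under the constant disturbance $w=(-v-\omega b,\ \omega a,\ 0)$, the pose rotates rigidly. Both errors stay constant, while $\theta(t)=\theta(0)+\omega t$.

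In this example the position does stay in the tube. Under Assumption~\ref{ass}, Theorem~\ref{thm:lower} shows that no redesign of the controller can remove such winding when $r<r_c$. Theorem~\ref{thm:upper} removes it for every $r>r_c$.

\section{Conclusion and Future Work}
For a stationary tube and bounds that satisfy Assumption~\ref{ass}, we have determined which position and heading tolerances a differential-drive robot can guarantee together. Below the radius \eqref{eq:rc}, the disturbance can force the heading to wind at a linear rate. Above it, the infimal heading tolerance is \eqref{eq:Theta}, and a closed-form controller approaches this value. We have not decided holdability on the boundary itself, where $r=r_c$ or $\Theta=\Theta^*(r)$. The exact winding rate below $r_c$ also remains open, as does the exact trade-off for the moving tubes and mixed bounds of Remark~\ref{rem:bracket}.

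\end{document}
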